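# Sharp Ceilings on RIP-Based Bounds for Unit-Step Iterative Thresholding with General Models and Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative hard thresholding (IHT) with unit stepsize recovers $k$-sparse signals when the restricted isometry constant satisfies $\delta_{3k}<(\sqrt5-1)/2\approx0.618$. Zhao and Luo conjectured that this bound is optimal. We ask how far it can be raised by changing the signal model or the thresholding operator. We require the error to contract at every step, in mean square if the operator is random, for all signals and starting points in the model. With the nearest-point projection, no finite union of subspaces other than a single subspace admits a bound above $(\sqrt5-1)/2$. The conjecture is a special case. For general closed symmetric cones the obstruction is topological: if the unit vectors of the cone have total Betti number at least three, then no operator admits a bound above $\sqrt{2/3}$. This covers every nonlinear complex algebraic cone. Both ceilings are attained. For $k$-sparse signals, an explicit randomized operator with $k$-sparse outputs works when $\delta_{3k}<1/\sqrt2$. Among constants independent of $k$, this is optimal for randomized operators, while $(\sqrt5-1)/2$ is optimal for deterministic ones.

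## I. Introduction

A basic problem in compressed sensing is to reconstruct a structured signal $x\in\mathbb R^n$ from measurements $y=Ax$. We describe the structure by a *model*, that is, a closed set $\Sigma\neq\{0\}$ which contains the origin and every real multiple of each of its points. The standard model is the set $\Sigma_k$ of $k$-sparse vectors, $1\le k<n$. Other examples are tree-sparse vectors, vectors that are sparse in a dictionary, and low-rank matrices.

An *operator* $\mathcal P$ assigns to each $z\in\mathbb R^n$ a random vector $\mathcal P(z)$ with finitely many possible values, all in $\Sigma$. It is *deterministic* if there is always just one value. It is a *projection* if this value is a point of $\Sigma$ nearest to $z$ in the Euclidean norm $\|\cdot\|$, with ties broken in any way. We assume neither continuity nor efficient computability.

> **Algorithm 1: Iterative thresholding.** Input $A$, $y$ and $\mathcal P$.
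>
> S1. Choose $x^0\in\Sigma$.
>
> S2. For $p=0,1,\dots$, using fresh randomness, set $x^{p+1}=\mathcal P\big(x^p+A^T(y-Ax^p)\big)$.

IHT [2] is the case where $\mathcal P$ is the projection $\mathcal H_k$ onto $\Sigma_k$. Versions for other models appear in [6], [7]. They are analyzed through the restricted isometry property (RIP). Let $t\Sigma$ be the set of sums of $t$ vectors of $\Sigma$, and put
$$\delta_{t\Sigma}=\sup\big\{\,\big|\|Av\|^2-1\big| : v\in t\Sigma,\ \|v\|=1\big\}.$$
For $\Sigma=\Sigma_k$ this is the usual constant $\delta_{tk}$.

Foucart [3] proved that IHT succeeds when $\delta_{3k}<1/\sqrt3$. Zhao and Luo [1, Theorem 2.6] obtained the contraction factor $\eta\delta_{3k}$, where $\eta=(\sqrt5+1)/2$, and conjectured that the resulting bound $1/\eta$ is optimal. The constant $\eta$ comes from a tight inequality for $\mathcal H_k$, which also follows from the work of Shen and Li [4]. The bound $1/\eta$ had appeared for $\delta_{3k+1}$ in [5].

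The closest work on general operators is by Traonmilin, Aujol and Guennec [8]. They give a sufficient condition for recovery in terms of a restricted Lipschitz constant. They also show that $\mathcal H_k$ minimizes this constant among deterministic operators when all sparsity levels are considered together. Liu and Barber [9] optimize the operator for a different guarantee, which concerns objective values.

One might still hope to gain from a more restrictive model, a cleverer operator, or a higher order $t$. We measure the gain by the noiseless form of the estimate in [1].

**Definition 1.1.** Let $t\ge3$. The *optimal bound* $\delta_t^*(\Sigma,\mathcal P)$ is the largest $\delta\in[0,1]$ with the following property. For every $A$ with $\delta_{t\Sigma}<\delta$ there is $\rho<1$ such that Algorithm 1 with $y=Ax$ satisfies
$$\mathbb E\|x^p-x\|^2\le\rho^{2p}\|x^0-x\|^2\qquad\text{for all }x,x^0\in\Sigma,\ p\ge0.\tag{1}$$

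We call $\Sigma$ *nonspherical* if the singular cohomology of its set of unit vectors has total dimension at least three over some field. For a subspace this dimension is two. All other finite unions of subspaces, and all other complex algebraic cones, are nonspherical (Lemma 3.6).

The table lists the best optimal bounds. Each entry holds for every fixed $t\ge3$.

| Model | Projection | Deterministic operator | Any operator |
|---|---|---|---|
| $\Sigma_k$, constant valid for all $k$ | $1/\eta$ | $1/\eta$ | $1/\sqrt2$ |
| Best finite union that is not a subspace | $1/\eta$ | $1/\sqrt2$ | $\sqrt{2/3}$ |
| Best nonspherical model | at most $\sqrt{2/3}$ | at most $\sqrt{2/3}$ | $\sqrt{2/3}$ |

For deterministic operators our counterexamples are wrong fixed points, so they exclude convergence itself. For randomized operators they exclude (1), but not eventual convergence. The ceilings concern Algorithm 1 only. For comparison, $\ell_1$-minimization succeeds when $\delta_{tk}<\sqrt{(t-1)/t}$ [10], which tends to one as $t$ grows.

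Section II treats finite unions of subspaces. Section III determines the best bound for every model in the limit of high order and proves the topological ceiling. Section IV treats sparse signals.

## II. Ceiling for finite unions of subspaces

We write $\Pi_L$ for the orthogonal projector onto a subspace $L$. When $y=Ax$, the vector passed to $\mathcal P$ is
$$z=x+(I-A^TA)(x^p-x).\tag{2}$$
If $L\subseteq t\Sigma$, then $\Pi_L(I-A^TA)\Pi_L$ is symmetric with norm at most $\delta_{t\Sigma}$. Hence
$$\|\Pi_L(I-A^TA)h\|\le\delta_{t\Sigma}\|h\|\qquad(h\in L).\tag{3}$$

The Gaussian width of a symmetric set $D$ is $w(D)=\mathbb E\sup_{v\in D}g^Tv$, where $g$ is standard normal. Let $w_t$ be the width of the set of unit vectors in $t\Sigma$. For $\Sigma_k$ one has $w_t^2=O(tk\log(en/k))$. All our counterexamples come from the next lemma, so they need only the customary order of measurements.

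**Lemma 2.1.** Let $h,e$ be nonzero vectors with $\gamma:=\|e\|/\|h\|<\delta\le1$. Let $q$, possibly zero, be orthogonal to both. There is a matrix $A$ with $O((\delta-\gamma)^{-2}w_t^2)$ rows such that
$$\delta_{t\Sigma}<\delta,\qquad(I-A^TA)h=e,\qquad(I-A^TA)q=0.$$

*Proof.* A reflection of $\operatorname{span}\{h,e\}$, or the identity, sends $h/\|h\|$ to $e/\|e\|$. Multiply it by $\gamma$ and extend it by zero. This gives a symmetric matrix $B$ of norm $\gamma$ with $Bh=e$ and $Bq=0$.

Let $W=\operatorname{span}\{h,e,q\}$. The matrix $\Pi_W-B$ is positive semidefinite of rank at most three, so it equals $A_0^TA_0$ for some $A_0$ with three rows. Form $A$ by stacking $A_0$ on $\Phi\Pi_{W^\perp}$, where $\Phi$ is chosen below. Then
$$I-A^TA=B+\Pi_{W^\perp}(I-\Phi^T\Phi)\Pi_{W^\perp},$$
which gives the two identities.

Let $D$ be the image under $\Pi_{W^\perp}$ of the unit vectors of $t\Sigma$. Jensen's inequality gives $w(D)\le w_t$. If $\Phi$ has $m$ rows of independent $N(0,1/m)$ entries, the matrix deviation inequality [11, Theorem 9.1.1] states that
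$$\mathbb E\sup_{v\in D}\big|\|\Phi v\|-\|v\|\big|=O\big(w(D)/\sqrt m\big).$$
For $m$ of the stated order, some $\Phi$ makes this supremum at most $(\delta-\gamma)/4$. Then $\delta_{t\Sigma}\le\gamma+\frac9{16}(\delta-\gamma)<\delta$. □

Define
$$\beta(\mathcal P)=\sup_{x\in\Sigma,\ z\ne x}\frac{(\mathbb E\|\mathcal P(z)-x\|^2)^{1/2}}{\|z-x\|}.$$
This is a mean-square version of the restricted Lipschitz constant of [8]. It limits the actual performance of the algorithm. A similar device for producing stationary points is used in [9].

**Lemma 2.2.** Let $1/\beta(\mathcal P)<\delta\le1$. There are a matrix $A$ with $\delta_{t\Sigma}<\delta$ and distinct $x,x^0\in\Sigma$ such that $\mathbb E\|x^1-x\|^2=\|x^0-x\|^2$. If $\mathcal P$ is deterministic, $x^0$ can be taken to be a fixed point. In particular, $\delta_t^*(\Sigma,\mathcal P)\le1/\beta(\mathcal P)$.

*Proof.* Choose $x\in\Sigma$ and $z\ne x$ with $r:=(\mathbb E\|\mathcal P(z)-x\|^2)^{1/2}>\|z-x\|/\delta$. Since $\Sigma$ contains a line through $x$, some $x^0\in\Sigma$ has $\|x^0-x\|=r$. In the deterministic case take $x^0=\mathcal P(z)$. Apply Lemma 2.1 with $h=x^0-x$ and $e=z-x$. By (2), $x^1=\mathcal P(z)$. □

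**Lemma 2.3.** Let $\Sigma$ be a finite union of subspaces that is not a subspace. Every projection has $\beta(\mathcal P)\ge\eta$, and every deterministic operator has $\beta(\mathcal P)\ge\sqrt2$.

*Proof.* Let $V_1,\dots,V_N$, $N\ge2$, be the maximal subspaces in $\Sigma$. Among the intersections of two distinct ones, choose an intersection $L$ of largest dimension. Put $J=\{l:V_l\supseteq L\}$, and let $W_l=V_l\cap L^\perp$ for $l\in J$. These spaces are nonzero. By the choice of $L$, any two of them meet only in $0$.

Since $L$ is not a finite union of proper subspaces, there is $\ell\in L$ at distance at least $3$ from every $V_l$ with $l\notin J$.

Maximize $u^Tv$ over distinct $i,j\in J$ and unit vectors $u\in W_i$, $v\in W_j$. Write the maximum as $\cos2\theta$, so that $0<\theta\le\pi/4$. Maximality gives $\Pi_{W_i}v=(\cos2\theta)u$. Let $b(\omega)$ be the unit vector at angle $\omega$ from $u$ on the arc from $u$ to $v$.

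*Projections.* Take $0<\omega<\theta$ and $z=\ell+b(\omega)$. For $l\in J\setminus\{i\}$, each unit vector of $W_l$ makes an angle of at least $2\theta-\omega>\omega$ with $b(\omega)$. For $l\notin J$, the distance from $z$ to $V_l$ is at least $2$. Thus the nearest point is unique:
$$\mathcal P(z)=\ell+(\cos\omega)u.\tag{4}$$
Let $x=\ell+sv$, where $s=\cos\theta+\eta^{-1}\sin\theta$. As $\omega\uparrow\theta$,
$$\|z-x\|^2\to(1+\eta^{-2})\sin^2\theta,$$
$$\|\mathcal P(z)-x\|^2\to\big(2+\eta^{-2}+2\cos2\theta+2\eta^{-1}\sin2\theta\big)\sin^2\theta.$$
We have $\cos2\theta+\eta^{-1}\sin2\theta\ge\eta^{-1}$ and $1+\eta^{-1}=\eta$. So the second limit is at least $(1+\eta^2)\sin^2\theta$, which is $\eta^2$ times the first.

*Deterministic operators.* Take $z=\ell+b(\theta)$, and suppose $\mathcal P(z)\in V_l$. Exchanging $i$ and $j$ if necessary, assume $l\ne j$. The point $x=\ell+v/\cos\theta$ satisfies $\|z-x\|=\tan\theta\le1$. If $l\notin J$, its distance from $V_l$ is at least $3-\sqrt2>\sqrt2$. If $l\in J$, that distance is at least $\sin2\theta/\cos\theta\ge\sqrt2\tan\theta$. □

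We can now state the main result of this section.

**Theorem 2.4.** Let $\Sigma$ be a finite union of subspaces that is not a subspace. Let $t\ge3$ and $\delta\le1$. Assume that either

(i) $\mathcal P$ is a projection and $\delta>(\sqrt5-1)/2$, or

(ii) $\mathcal P$ is deterministic and $\delta>1/\sqrt2$.

Then there are $A$ with $\delta_{t\Sigma}<\delta$ and $x\in\Sigma$ for which Algorithm 1 has a fixed point $q\ne x$. In case (i), if two maximal subspaces of $\Sigma$ have a nonzero intersection, one can also arrange that $x^0=0$ gives $x^p=q$ for all $p\ge1$.

*Proof.* The first assertion follows from Lemmas 2.2 and 2.3.

For the second, keep the notation above. Now $L\ne\{0\}$, so $\|\ell\|$ may be taken arbitrarily large. Put $q_0=(\cos\omega)u$, $e_0=b(\omega)-sv$ and $h_0=q_0-sv$. Fix $\omega<\theta$ with $\|e_0\|<\delta\|h_0\|$. Set
$$z=\ell+b(\omega),\quad q=\ell+q_0,\quad x=(1+\varepsilon)\ell+sv,\quad\varepsilon=q_0^Te_0/\|\ell\|^2.$$
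Then $e=z-x=e_0-\varepsilon\ell$ is orthogonal to $q$. Let $h$ be the component of $q-x=h_0-\varepsilon\ell$ orthogonal to $q$.

As $\|\ell\|\to\infty$, we have $\varepsilon\ell\to0$, while $q^T(q-x)$ stays constant. Hence $e\to e_0$ and $h\to h_0$, and Lemma 2.1 applies to $h,e,q$ for large $\|\ell\|$. It gives
$$(I-A^TA)(0-x)=(I-A^TA)(q-x)=e.$$
By (2) and (4), the iteration sends both $0$ and $q$ to $q$. □

**Remark 2.5.** Taking $\Sigma=\Sigma_k$ proves the conjecture of [1], and for $k\ge2$ it does so with $x^0=0$. More generally, let $\Sigma$ be any union of coordinate subspaces that is not a subspace. If the projection selects the support $K$ and $S$ is another allowed support, then $\|z_{S\setminus K}\|\le\|z_{K\setminus S}\|$. This implies Lemma 2.1 of [1], and the rest of their proof for IHT is unchanged. So the optimal bound of the projection is exactly $(\sqrt5-1)/2$ for every such model, including block and tree sparsity.

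## III. Ceiling for general models

Let $d(z)$ be the distance from $z$ to $\Sigma$, and write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. Let $\alpha=\alpha(\Sigma)$ be the least nonnegative number such that
$$d(\mathbb EX)^2\le\alpha^2\operatorname{Var}X\tag{5}$$
for every random vector $X$ with finitely many values, all in $\Sigma$. Clearly $\alpha\le1$. This is a variance form of Michael's paraconvexity [12].

We first show that $\alpha$ governs the best operator. The argument is related to the familiar fact that replacing a mean by an independent sample doubles the squared error (see, e.g., [13]).

For $x\in\Sigma$, let $N(z,x)$ be the supremum of $\|\Pi_L(z-x)\|$ over the subspaces $L$ that contain $x$ and are spanned by at most $t-1$ vectors of $\Sigma$.

**Lemma 3.1.** Let $t\ge3$ and $C=(1+\alpha^2)\frac{t-1}{t-2}$. There is an operator such that
$$\mathbb E\|\mathcal P(z)-x\|^2\le C\,N(z,x)^2\qquad(z\in\mathbb R^n,\ x\in\Sigma).$$
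If $t>\dim\operatorname{span}\Sigma$, one can take $C=1+\alpha^2$.

*Proof.* Fix $z$, and let $X$ take values in a finite set $F\subset\Sigma$. Take $r=t-1$ independent copies $X_1,\dots,X_r$, with span $L$ and average $\bar X$. Then
$$\frac1r\sum_iN(z,X_i)^2\ge\frac1r\sum_i\|\Pi_Lz-X_i\|^2\ge\frac1r\sum_i\|\bar X-X_i\|^2.$$
Taking expectations gives $\mathbb EN(z,X)^2\ge(1-1/r)\operatorname{Var}X$. If $t>\dim\operatorname{span}\Sigma$, the fixed choice $L=\operatorname{span}\Sigma$ gives $\mathbb EN(z,X)^2\ge\operatorname{Var}X$. In either case, a point $q\in\Sigma$ nearest to $\mathbb EX$ satisfies
$$\mathbb E\|q-X\|^2=d(\mathbb EX)^2+\operatorname{Var}X\le C\,\mathbb EN(z,X)^2.$$
As the distribution of $X$ on $F$ varies, these points $q$ stay in a compact subset of $\Sigma$. The minimax theorem therefore gives a probability measure $\mu$ on $\Sigma$ such that
$$\int\|q-x\|^2\,d\mu(q)\le C\,N(z,x)^2\tag{6}$$
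for all $x\in F$.

For each $x$, condition (6) defines a weakly closed set of probability measures, because the integrand is continuous and nonnegative. For $x=0$ this set is tight, hence compact. By the finite intersection property, one measure satisfies (6) for all $x\in\Sigma$.

The left side of (6) depends only on the mean of $(q,\|q\|^2)$. The mean of an integrable random vector lies in the convex hull of its set of values. So $\mu$ can be replaced by a finitely supported measure on $\Sigma$, which we take as the law of $\mathcal P(z)$. □

**Theorem 3.2.** For every model and every $t\ge3$,
$$\sqrt{\frac{t-2}{t-1}}\,\frac1{\sqrt{1+\alpha^2}}\le\sup_{\mathcal P}\delta_t^*(\Sigma,\mathcal P)\le\frac1{\sqrt{1+\alpha^2}}.$$
The upper bound is attained if $t>\dim\operatorname{span}\Sigma$.

*Proof.* Let $z$ be given by (2). For each $L$ in the definition of $N$, the space $L+\mathbb Rx^p$ lies in $t\Sigma$ and contains $x^p-x$. By (3), $N(z,x)\le\delta_{t\Sigma}\|x^p-x\|$. So the operator of Lemma 3.1 satisfies (1) with $\rho=\sqrt C\,\delta_{t\Sigma}$. This gives the lower bound in both cases.

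For the upper bound we may assume $\alpha>0$. Take $X$ as in (5) with $z=\mathbb EX\notin\Sigma$, independent of $\mathcal P(z)$. Then
$$\beta(\mathcal P)^2\operatorname{Var}X\ge\mathbb E\|\mathcal P(z)-X\|^2=\mathbb E\|\mathcal P(z)-z\|^2+\operatorname{Var}X\ge d(z)^2+\operatorname{Var}X.$$
Optimizing over $X$ yields
$$\beta(\mathcal P)^2\ge1+\alpha^2,\tag{7}$$
and Lemma 2.2 applies. □

**Example 3.3.** We show that $\alpha(\Sigma_k)^2=k/(k+1)$. Let $X$ be the indicator vector of a uniformly random $k$-subset of $\{1,\dots,k+1\}$. Then $d(\mathbb EX)=\operatorname{Var}X=k/(k+1)$, which gives the lower bound.

Conversely, let $X$ be arbitrary with mean $a$. We may assume $a_1\ge\dots\ge a_n\ge0$. Put $\sigma=a_{k+1}$ and $v_i=\max\{a_i,(1+1/k)\sigma\}$. Every $k$-sparse $x$ satisfies $\|x\|^2\ge2x^Tv-\sum_{i\le k}v_i^2$. Hence
$$\operatorname{Var}X\ge-\sum_{i\le k}(v_i-a_i)^2+\sum_{i>k}(2a_iv_i-a_i^2)\ge-\frac{\sigma^2}k+\Big(1+\frac2k\Big)d(a)^2.$$
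Since $\sigma\le d(a)$, this is at least $(1+1/k)\,d(a)^2$. □

We next show that a small value of $\alpha$ restricts the topology of the model. Let $M$ be the set of unit vectors in $\Sigma$. For a unit vector $z$, let $\theta(z)\in[0,\pi/2]$ be its angular distance from $M$, so that $d(z)=\sin\theta(z)$. The first step adapts Michael's successive approximation [12] to the sphere.

**Lemma 3.4.** If $\alpha<1/\sqrt2$, then for some $\omega\in(\pi/4,\pi/2)$ there is a continuous retraction of $\Omega=\{z:\|z\|=1,\ \theta(z)<\omega\}$ onto $M$.

*Proof.* Choose $\lambda>1$ and $\omega>\pi/4$ such that $\lambda\omega<\pi/2$ and $\kappa:=\alpha\lambda/\cos(\lambda\omega)<1$. The open sets
$$O_u=\{z\in\Omega\setminus M:\angle(z,u)<\lambda\theta(z)\},\qquad u\in M,$$
cover $\Omega\setminus M$. Take a locally finite partition of unity $(f_u)$ subordinate to this cover, and put $a(z)=\sum_uf_u(z)u$. Then
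$$1\ge\|a(z)\|\ge z^Ta(z)\ge\cos(\lambda\theta(z)).$$
Define $F(z)=a(z)/\|a(z)\|$ on $\Omega\setminus M$ and $F(z)=z$ on $M$. We have $\angle(z,F(z))\le\lambda\theta(z)$, so $F$ is continuous on all of $\Omega$.

The vector $a(z)$ is the mean of a random vector in $M$ with variance $1-\|a(z)\|^2$. By (5) and the inequality $\sin\lambda\theta\le\lambda\sin\theta$,
$$\sin\theta(F(z))=\frac{d(a(z))}{\|a(z)\|}\le\alpha\tan(\lambda\theta(z))\le\kappa\sin\theta(z).$$
Thus $F$ maps $\Omega$ into itself, and $\angle(F^j(z),F^{j+1}(z))\le\frac\pi2\lambda\kappa^j$. The iterates $F^j$ converge uniformly to a continuous map $\Omega\to M$ that fixes $M$. □

The second step is a variant of Farber's zero-divisor argument in motion planning [14]; see also [15]. Here the antipodal map supplies one of the two factors.

**Lemma 3.5.** Every nonspherical model has $\alpha\ge1/\sqrt2$.

*Proof.* Suppose $\alpha<1/\sqrt2$. Fix a field, and take $\omega$ from Lemma 3.4. We show that $H^*(M)$ has dimension at most two. Since $2\omega>\pi/2$, the open sets
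$$U_\pm=\{(u,v)\in M\times M:\angle(u,\pm v)<2\omega\}$$
cover $M\times M$. For $(u,v)\in U_\pm$, the shortest arc from $u$ to $\pm v$ lies in $\Omega$. Retracting it gives a path in $M$ that depends continuously on $(u,v)$. Writing $\pi_1,\pi_2$ for the coordinate maps and $\tau(v)=-v$, we obtain homotopies of maps into $M$:
$$\pi_1\simeq\pi_2\ \text{ on }U_+,\qquad\pi_1\simeq\tau\pi_2\ \text{ on }U_-.\tag{8}$$

*Case 1: $M$ is not path connected.* Fix $u\in M$. Every point is joined to $u$ or to $-u$, so there are exactly two path components, $M_0$ and $-M_0$. No pair of points of $M_0$ lies in $U_-$, since this would join the two components. Hence $M_0\times M_0\subset U_+$, and (8) contracts $M_0$ to a point. So $H^*(M)$ has dimension two.

*Case 2: $M$ is path connected.* Let $\xi,\zeta$ be nonzero homogeneous classes of positive degree. By (8), the class $\pi_1^*\xi-\pi_2^*\xi$ vanishes on $U_+$, and $\pi_1^*\zeta-\pi_2^*\tau^*\zeta$ vanishes on $U_-$. They lift to classes relative to $U_+$ and $U_-$, respectively. Their cup product therefore comes from $H^*(M\times M,U_+\cup U_-)=0$.

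As a compact neighborhood retract in the sphere, $M$ has finite-dimensional cohomology. The Künneth formula now gives
$$(\xi\otimes1-1\otimes\xi)(\zeta\otimes1-1\otimes\tau^*\zeta)=0.$$
The terms in which both tensor factors have positive degree give $\xi\otimes\tau^*\zeta=\pm\,\zeta\otimes\xi$. Hence $\xi$ and $\zeta$ are proportional. The cohomology in positive degrees has dimension at most one, and $H^0(M)$ has dimension one. □

**Lemma 3.6.** A model that is not a subspace is nonspherical if it is

(a) a finite union of subspaces, or

(b) the common zero set of homogeneous complex polynomials in $\mathbb C^r=\mathbb R^{2r}$.

*Proof.* Split $\Sigma$ into its maximal subspaces in case (a), and into its irreducible components in case (b). The unit vectors of each piece carry a fundamental class in reduced homology. In (a) they form a sphere. In (b) they form a compact triangulable set that is an oriented manifold outside codimension two.

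Choose a manifold point $u$ of one piece that lies on no other piece. The map to $H_*(M,M\setminus\{u\})$ sends the class of that piece to a generator, and the other classes to zero. So the classes are linearly independent over every field. If there are at least two pieces, the total Betti number is at least three. This proves (a) and the reducible case of (b).

For the remaining case we use a classical degree argument (compare [16]). Let $\Sigma$ be the cone over an irreducible projective variety $Y$ of dimension $s$, and suppose that it is not nonspherical. Over any field, $H^0(M)$ and $H^{2s+1}(M)$ are nonzero, so $H^j(M)=0$ for $0<j\le2s$. The Gysin sequence of the circle bundle $M\to Y$ contains
$$H^{j+1}(M)\to H^j(Y)\xrightarrow{\ \cup h\ }H^{j+2}(Y),$$
where $h$ is the hyperplane class. It follows that $h^s\ne0$. The top homology of $Y$ is spanned by its fundamental class, on which $h^s$ takes the value $\deg Y$. Thus $\deg Y$ is nonzero in every field. So $\deg Y=1$, and $\Sigma$ is a subspace. □

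The main result for general models follows.

**Theorem 3.7.** For every nonspherical model $\Sigma$, every operator $\mathcal P$ and every $t\ge3$,
$$\delta_t^*(\Sigma,\mathcal P)\le\sqrt{2/3}\approx0.8165.$$
If $\mathcal P$ is deterministic and $\sqrt{2/3}<\delta\le1$, then Algorithm 1 has a wrong fixed point for some $x\in\Sigma$ and some $A$ with $\delta_{t\Sigma}<\delta$.

With suitable randomized operators, the constant $\sqrt{2/3}$ is attained for every $t\ge3$ by $\Sigma_1\subset\mathbb R^2$. It is approached by $\Sigma_1\subset\mathbb R^n$ as $t\to\infty$, uniformly in $n$.

*Proof.* Lemma 3.5 and (7) give $\beta(\mathcal P)^2\ge3/2$, so Lemma 2.2 proves the first two assertions. The model $\Sigma_1$ is nonspherical by Lemma 3.6 and has $\alpha^2=1/2$ by Example 3.3. Theorem 3.2 gives the rest. □

**Remark 3.8.** The theorem applies to complex low-rank matrices, low-rank Hankel matrices, and tensors of bounded Tucker, tensor-train or border rank, whenever these sets are not subspaces. As $t\to\infty$, the best bound of any nonspherical model tends to a number in $[1/\sqrt2,\sqrt{2/3}]$. By Example 3.3, neither endpoint can be improved.

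Nonconvexity alone gives no ceiling below one. For the wedge $\{x\in\mathbb R^2:|x_2|\le\varepsilon|x_1|\}$ we have
$$d(\mathbb EX)\le\varepsilon\big(\mathbb E|X_1|-|\mathbb EX_1|\big)\le\varepsilon\sqrt{\operatorname{Var}X},$$
so its best bound is at least $(1+\varepsilon^2)^{-1/2}$.

## IV. Optimal RIP bounds for sparse signals

We return to $\Sigma_k$ and the constant $\delta_{3k}$. For an index set $S$, the vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. We first find the best deterministic operator for each $k$. This refines the asymptotic optimality of $\mathcal H_k$ shown in [8]. Put
$$c=\frac{1+\sqrt{5-4/k}}2,\qquad\varepsilon=\frac1{ck}.$$
Then $c^2-c=1-1/k$, or equivalently $1+1/c-c=\varepsilon$. Let $\mathcal D_k$ keep the $k$ largest entries in magnitude and shrink each toward zero by $\varepsilon\sigma$, where $\sigma$ is the $(k+1)$st largest magnitude.

**Theorem 4.1.** For $1\le k<n$ and $t\ge3$, the maximum of $\delta_t^*(\Sigma_k,\mathcal P)$ over deterministic operators is
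$$\frac1{\sqrt{1+c}}=\sqrt{\frac2{3+\sqrt{5-4/k}}}.$$
It is attained by $\mathcal D_k$. It equals $1/\sqrt2$ for $k=1$ and decreases to $(\sqrt5-1)/2$ as $k\to\infty$.

*Proof.* We may assume $z_1\ge\dots\ge z_n\ge0$, with $K=\{1,\dots,k\}$ the retained set. Let $x$ be supported in a set $S$ of size $k$, and let $j=|S\setminus K|$. Put $a=z-\mathcal D_k(z)$ and $e=z-x$. For $i\in S$ we use
$$(e_i-a_i)^2-(1+c)e_i^2\le(1+1/c)a_i^2,$$
with equality when $e_i=-a_i/c$. For $i\in K\setminus S$ we have $e_i=z_i\ge\sigma$, so the left side is at most $((1-\varepsilon)^2-1-c)\sigma^2$. Summing,
$$\begin{aligned}\|\mathcal D_k(z)-x\|^2-(1+c)\|e_{S\cup K}\|^2&\le\sigma^2\Big[(1+\tfrac1c)\big((k-j)\varepsilon^2+j\big)+j\big((1-\varepsilon)^2-1-c\big)\Big]\\&=(1-j)(1+c)\,\varepsilon\sigma^2/c^2.\end{aligned}\tag{9}$$
This is nonpositive if $j\ge1$. If $j=0$, it is at most $(1+c)e_{k+1}^2$. In both cases $\|\mathcal D_k(z)-x\|^2\le(1+c)\|e_T\|^2$ for some $T\supseteq S$ with $|T|\le2k$. By (2) and (3), estimate (1) holds with $\rho=\sqrt{1+c}\,\delta_{3k}$.

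Conversely, let $\mathcal P$ be deterministic, and let $z$ be the indicator vector of $\{1,\dots,k+1\}$. After relabeling, $\mathcal P(z)_{k+1}=0$. For $i\le k$, let $x^{(i)}$ have the entry $1+1/c$ at $k+1$, the entry $1+\varepsilon/c$ on $K\setminus\{i\}$, and zeros elsewhere.

On $K$, the average of these vectors has entries $(1-1/k)(1+\varepsilon/c)=1-\varepsilon$. So among vectors $q$ with $q_{k+1}=0$, the sum $\sum_i\|q-x^{(i)}\|^2$ is smallest at $q=(1-\varepsilon)z_K=\mathcal D_k(z)$. For this $q$ and each $x^{(i)}$, equality holds in (9) with $j=1$. Hence $\beta(\mathcal P)^2\ge1+c$, and Lemma 2.2 applies. □

Thus a bound above $(\sqrt5-1)/2$ that is valid for all $k$ requires randomization. Theorem 3.2 loses too much at $t=3$, so we give an explicit operator. Its rounding step resembles gradient sparsification [17], but it is biased: the mean of that step is a firm shrinkage in the sense of [18].

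> **Algorithm 2: The operator $\mathcal R_k$.** Input $z\in\mathbb R^n$.
>
> S1. Let $\sigma$ be the $(2k+1)$st largest magnitude in $z$, with $\sigma=0$ if $n\le2k$. Put $u_i=(|z_i|-\sigma)_+$. If $u$ is $k$-sparse, output $(\operatorname{sign}(z_i)u_i)_i$ and stop.
>
> S2. Choose $\tau>0$ so that the numbers $\pi_i=\min\{1,(u_i/\tau-1)_+\}$ sum to $k$.
>
> S3. Draw a set $K$ of size $k$ with $\Pr(i\in K)=\pi_i$. Output $\operatorname{sign}(z_i)\max\{u_i,2\tau\}$ for $i\in K$, and zero elsewhere.

The number $\tau$ exists by continuity and can be found by sorting. To draw $K$, divide $[0,k)$ into consecutive intervals of lengths $\pi_i$. Select those that meet $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. The total cost is $O(n\log n)$ operations.

The next lemma replaces the constant $\eta$ of [1, Lemma 2.2] by $\sqrt2$.

**Lemma 4.2.** Let $x$ be supported in a set $S$ of size $k$. For every $z$ there is a nonrandom set $T$ with $|T|\le k$ such that
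$$\mathbb E\|\mathcal R_k(z)-x\|^2\le2\|(z-x)_{S\cup T}\|^2.$$

*Proof.* By changing signs and appending zeros, we may assume $z\ge0$ and $n>2k$. Let $T$ index the $k$ largest entries of $z$ outside $S$. Then $z_i=u_i+\sigma$ on $T$.

Let $b_i$ and $g_i$ be the first and second moments of the $i$th output entry. Maximizing over $x_i$ shows that, for $i\in S$,
$$g_i-2b_ix_i+x_i^2-2(z_i-x_i)^2\le g_i+(2z_i-b_i)^2-2z_i^2.$$
If $z_i<\sigma$, then $b_i=g_i=0$ and the right side is $2z_i^2$. So replacing $z_i$ by $u_i+\sigma$ never decreases the right side. We sum over all indices. The terms in $\sigma^2$ cancel because $|S|=|T|$, and we obtain
$$\mathbb E\|\mathcal R_k(z)-x\|^2-2\|(z-x)_{S\cup T}\|^2\le D_0+4\sigma D_1.$$
Here, with $s_i=g_i+(2u_i-b_i)^2-2u_i^2$,
$$D_0=\sum_{i\in S}s_i+\sum_{i\in T}(g_i-2u_i^2)+\sum_{i\notin S\cup T}g_i,\qquad D_1=\sum_{i\in S}(u_i-b_i)-\sum_{i\in T}u_i.$$
It remains to show that $D_0\le0$ and $D_1\le0$.

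If $u$ is $k$-sparse, it is supported in $S\cup T$, and $b_i=u_i$, $g_i=u_i^2$. Both inequalities are then immediate. Otherwise, rescale so that $\tau=1$. The values are as follows.

| Range | $\pi_i$ | $b_i$ | $g_i$ | $s_i$ |
|---|---|---|---|---|
| $u_i\le1$ | $0$ | $0$ | $0$ | $2u_i^2$ |
| $1<u_i<2$ | $u_i-1$ | $2\pi_i$ | $4\pi_i$ | $2-2\pi_i^2$ |
| $u_i\ge2$ | $1$ | $u_i$ | $u_i^2$ | $0$ |

In every range, $u_i-b_i\le1-\pi_i$, $s_i\le2(1-\pi_i^2)$ and $g_i-2u_i^2\le0$. If $\pi_i>0$, then $u_i>1$ and $g_i-2u_i^2\le-2-2\pi_i^2$.

Let $J=\{i\notin S:\pi_i>0\}$. Since $\sum_i\pi_i=k$,
$$\sum_{i\in S}(1-\pi_i)=\sum_{i\in J}\pi_i\le\min\{|J|,k\}=|J\cap T|.\tag{10}$$
This gives $D_1\le0$. For $D_0$ there are two cases.

*Case 1: $|J|\le k$.* Then $J\subseteq T$, and $g_i=0$ outside $S\cup T$. Using $s_i\le4(1-\pi_i)$ and (10),
$$D_0\le\sum_{i\in J}(4\pi_i-2-2\pi_i^2)=-2\sum_{i\in J}(1-\pi_i)^2\le0.$$

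*Case 2: $|J|=k+r$ with $r\ge1$.* Then $T\subset J$. Put $Q=J\setminus T$. Every probability on $Q$ is at most every probability on $T$. It is also less than one, since the probabilities sum to $k$. So $g_i=4\pi_i\le2+2\pi_i^2$ on $Q$.

Because $u$ is $2k$-sparse, we have $r\le k$, and at most $k-r$ indices of $S$ have $u_i>0$. Thus $\sum_{i\in S}s_i\le2(k-r)$, and
$$D_0\le2(k-r)-\sum_{i\in T}(2+2\pi_i^2)+\sum_{i\in Q}(2+2\pi_i^2)=2\sum_{i\in Q}\pi_i^2-2\sum_{i\in T}\pi_i^2\le0.\qquad\square$$

**Theorem 4.3.** Suppose that $\delta_{3k}<1/\sqrt2$. Let $y=Ax+\nu$ with $x\in\mathbb R^n$. Let $S$ index the $k$ largest magnitudes in $x$, and put $\nu'=A(x-x_S)+\nu$. From any $k$-sparse $x^0$, Algorithm 1 with $\mathcal P=\mathcal R_k$ satisfies
$$\big(\mathbb E\|x^p-x_S\|^2\big)^{1/2}\le\rho^p\|x^0-x_S\|+\frac{\sqrt2}{1-\rho}\|A^T\nu'\|,\qquad\rho=\sqrt2\,\delta_{3k}.$$
Conversely, every operator satisfies $\delta_t^*(\Sigma_k,\mathcal P)\le\sqrt{(k+1)/(2k+1)}$ for all $t\ge3$. Hence $1/\sqrt2$ is the largest bound for (1) that can hold for all $k$.

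*Proof.* The input to $\mathcal R_k$ is $z=x_S+(I-A^TA)(x^p-x_S)+A^T\nu'$. Given $x^p$, take $T$ from Lemma 4.2. The set $S\cup T\cup\operatorname{supp}(x^p)$ has at most $3k$ elements, so (3) gives
$$\big(\mathbb E[\|x^{p+1}-x_S\|^2\mid x^p]\big)^{1/2}\le\rho\|x^p-x_S\|+\sqrt2\,\|A^T\nu'\|.$$
Minkowski's inequality and induction give the estimate. The converse follows from Theorem 3.2 and Example 3.3. □

**Remark 4.4.** If $\nu'=0$, the expected squared errors in Theorem 4.3 are summable, so $x^p\to x_S$ almost surely. The geometric rate $1/2$ is obtained in [1] for $\delta_{3k}\le(\sqrt5-1)/4\approx0.309$. With $\mathcal R_k$ it holds in root mean square for $\delta_{3k}\le1/\sqrt8\approx0.354$.

## V. Conclusions

For unit-step iterative thresholding with a projection, the bound $(\sqrt5-1)/2$ cannot be improved on any finite union of subspaces that is not a subspace. On sparse vectors, no deterministic operator improves it uniformly in $k$, while randomization raises the uniform bound for mean-square contraction to exactly $1/\sqrt2$. Over all nonspherical models and all operators, the exact ceiling is $\sqrt{2/3}$.

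Two entries of the table in Section I remain undetermined. Over all nonspherical models, the ceiling for projections lies in $[(\sqrt5-1)/2,\sqrt{2/3}]$, and the ceiling for deterministic operators lies in $[1/\sqrt2,\sqrt{2/3}]$. We have not treated other stepsizes, iterations with memory, or the CoSaMP bound of [1].

## References

[1] Y.-B. Zhao and Z.-Q. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," arXiv preprint, July 2020.

[2] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[3] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, 2011.

[4] J. Shen and P. Li, "A tight bound of hard thresholding," *J. Mach. Learn. Res.*, vol. 18, 2018.

[5] Y. Wang, J. Zeng, Z. Peng, X. Chang and Z. Xu, "Linear convergence of adaptively iterative thresholding algorithms for compressed sensing," *IEEE Trans. Signal Process.*, vol. 63, 2015.

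[6] R. G. Baraniuk, V. Cevher, M. F. Duarte and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] T. Blumensath, "Sampling and reconstructing signals from a union of linear subspaces," arXiv:0911.3514.

[8] Y. Traonmilin, J.-F. Aujol and A. Guennec, "Towards optimal algorithms for the recovery of low-dimensional models with linear rates," arXiv:2410.06607.

[9] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," arXiv:1804.08841.

[10] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[12] E. Michael, "Paraconvex sets," *Math. Scand.*, vol. 7, 1959.

[13] Y. Blau and T. Michaeli, "The perception-distortion tradeoff," in *Proc. CVPR*, 2018.

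[14] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, vol. 29, 2003.

[15] M. Grant, G. Lupton and J. Oprea, "Spaces of topological complexity one," *Homology Homotopy Appl.*, vol. 15, 2013.

[16] D. Prill, "Cones in complex affine space are topologically singular," *Proc. Amer. Math. Soc.*, vol. 18, 1967.

[17] J. Wangni, J. Wang, J. Liu and T. Zhang, "Gradient sparsification for communication-efficient distributed optimization," in *Proc. NeurIPS*, 2018.

[18] H.-Y. Gao and A. G. Bruce, "WaveShrink with firm shrinkage," *Statist. Sinica*, vol. 7, 1997.
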